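\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3.1cm]{geometry}
\usepackage[round]{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[block]{\filcenter\scshape}{\thesection.}{0.5em}{}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ccB}{\mathscr{B}}
\newcommand{\ccC}{\mathscr{C}}
\newcommand{\ccF}{\mathscr{F}}
\newcommand{\ccT}{\mathscr{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\toD}{\stackrel{\mathscr{D}}{\longrightarrow}}

\title{\Large\textsc{A compactness proof of the CUSUM limit theorem\\
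for repeated principal components}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the principal component CUSUM test for a change in the mean of a
Hilbert space valued time series. \citet{torg} proved that its null limit
persists when the leading $d$ eigenvalues of the long run covariance operator
have ties, provided that $\lambda_d>\lambda_{d+1}$. His proof adapts two
perturbation bounds of \citet{reimherr} for truncated inverse operators.

We give a self-contained proof without these operators and without any
perturbation bound for eigenvectors or eigenspaces. By compactness, the
empirical components are close to \emph{some} choice of population components,
and the gap makes the statistic the same for \emph{every} choice. The
covariance estimate has to be consistent only in the operator norm. We also
give short proofs of the null limit and the consistency of the change-aligned
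test.
\end{abstract}

\section{Introduction}

A standard test for a change in the mean of functional data applies a CUSUM
(cumulative sums) statistic to the first $d$ empirical principal component
scores; see, e.g., \citet{berkes}, \citet{hk} and \citet{ak}. To derive its
null limit one has to replace the empirical components by their population
counterparts. This is traditionally done under the condition
\begin{equation}\label{eq:sep}
  \lambda_1>\lambda_2>\dots>\lambda_{d+1},
\end{equation}
and distinct eigenvalues are still assumed in recent work such as Theorem~3.2
of \citet{krw}. The main limit theorem of \citet[Theorem~4.3]{torg} states that
the last inequality in \eqref{eq:sep} is enough.

The proof given there expresses the statistic through the truncated inverse
square root of the covariance estimate and shows that this operator is
consistent. For this purpose it introduces an intermediate operator, made of
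true eigenvalues and empirical eigenvectors, and uses two Hilbert--Schmidt
bounds obtained by modifying the proofs of Lemmas~3.1 and~3.2 of
\citet{reimherr}. We know of no simpler proof in the literature. The same
consistency could be drawn from functional calculus, either by contour
integrals, as for the eigenprojections in \citet{dpr}, or by a cut-off function
combined with polynomial approximation or with the inequality of
\citet{kittaneh}. All of these routes control a nonlinear function of a
perturbed operator.

Our aim is to show that this step can be left out. Under \eqref{eq:sep} one
argues that the components are estimated \emph{up to signs} and that the
statistic ignores signs. We keep this reasoning and read ``up to the choice of
an eigenbasis'' for ``up to signs''. Estimation in this sense needs no gap at
all and follows by extracting a convergent subsequence. That the statistic
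ignores the choice is Parseval's identity, and only here does
$\lambda_d>\lambda_{d+1}$ enter. Beyond the spectral theorem we need just
Weyl's inequality for eigenvalues, whose short proof is included.

The ingredients are classical. The subsequence argument is familiar from the
numerical analysis of compact operators (cf.\ \citealp{atkinson};
\citealp{anselone}), and the treatment of multiple eigenvalues up to rotations
within eigenspaces goes back at least to \citet{anderson}. The invariance of
the statistic is implicit in the operator representation of \citet{torg}, from
whom we also take the use of the maximal norm of the unprojected partial sums.
Our contribution is the observation that these facts already prove the theorem.

Throughout, $H$ is a real, separable, infinite dimensional Hilbert space with
inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The integer $d$
is fixed, and $H^d$ carries the norm $\|a\|=(\sum_{j\le d}\|a_j\|^2)^{1/2}$. We
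write $\|\cdot\|_\cL$ for the operator norm, $\|\cdot\|_\cS$ for the
Hilbert--Schmidt norm, and $(x\otimes y)z=\langle y,z\rangle x$.

Section~\ref{sec:model} fixes the model, Section~\ref{sec:pca} states the
compactness lemma and Section~\ref{sec:cusum} the main theorem. The aligned
test is treated in Section~\ref{sec:aligned}. The proofs are collected in
Section~\ref{sec:proofs}.

\section{Model and hypotheses}\label{sec:model}

The setting is that of \citet{torg}. We observe
\[
  \eta_i=\sum_{l=1}^{\varrho}g_l(i/n)\Delta_l+\varepsilon_i,
  \qquad i=1,\dots,n,
\]
where $\{\varepsilon_i\}_{i\in\mathbb Z}$ is a centered, strictly stationary
sequence in $H$ with $E\|\varepsilon_0\|^2<\infty$ and the directions
$\Delta_1,\dots,\Delta_\varrho$ are orthonormal. Each trend $g_l$ is piecewise
Lipschitz continuous, the pieces being finitely many intervals of positive
length that partition $[0,1]$. The hypotheses are
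\[
  H_0:\ \text{every $g_l$ is constant},\qquad
  H_A:\ \text{some $g_l$ is not constant}.
\]
The basic model has $\varrho=1$. We allow several directions from the outset
because they cause no extra work.

\section{Principal components up to a choice of basis}\label{sec:pca}

For a compact self-adjoint operator $A$, let
$\lambda_1(A)\ge\lambda_2(A)\ge\dots$ be its positive eigenvalues, counted with
multiplicity and followed by zeros if there are only finitely many.

\begin{definition}
Let $\lambda_d(A)>0$. A \emph{principal frame} of $A$ is a tuple
\[
  \big(\lambda_1(A)^{-1/2}u_1,\dots,\lambda_d(A)^{-1/2}u_d\big)\in H^d
\]
in which $u_1,\dots,u_d$ are orthonormal and $Au_j=\lambda_j(A)u_j$. The set of
all principal frames of $A$ is denoted by $\ccF(A)$.
\end{definition}

As in \citet{torg}, we assume throughout that the series
$\ccC=\sum_{h\in\mathbb Z}E[\varepsilon_0\otimes\varepsilon_h]$ converges
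absolutely in $\|\cdot\|_\cS$ and that $\lambda_d>0$, where
$\lambda_j=\lambda_j(\ccC)$. The long run covariance operator $\ccC$ is then
compact and self-adjoint. We fix orthonormal $v_1,\dots,v_d$ with
$\ccC v_j=\lambda_jv_j$.

An operator near $\ccC$ need not have eigenvectors near these particular $v_j$.
The following weaker statement, however, holds whatever the multiplicities are.

\begin{lemma}\label{lem:frames}
For every $\tau>0$ there is a $\delta>0$ with the following property. If $A$ is
compact and self-adjoint with $\|A-\ccC\|_\cL<\delta$, then $\lambda_d(A)>0$,
and for every $a\in\ccF(A)$ there is some $b\in\ccF(\ccC)$ with $\|a-b\|<\tau$.
\end{lemma}

Let $\hat\ccC$ be any compact self-adjoint estimate of $\ccC$, not necessarily
positive. By $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ we denote its leading
eigenvalues and by $\hat v_1,\dots,\hat v_d$ any measurable choice of
corresponding orthonormal eigenvectors. Thus
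$\hat\lambda_j=\lambda_j(\hat\ccC)$ whenever $\lambda_d(\hat\ccC)>0$. Otherwise
zero or negative eigenvalues may be selected, by a convention that plays no
role below.

\section{Null limit of the CUSUM statistic}\label{sec:cusum}

Put $S_k(\eta)=n^{-1/2}\sum_{i=1}^k(\eta_i-\bar\eta_n)$, where $\bar\eta_n$ is
the sample mean, and define $S_k(\varepsilon)$ in the same way. For $a\in H^d$
let
\[
  T_n(a)=\max_{1\le k<n}
  \Big(\sum_{j=1}^d\langle S_k(\eta),a_j\rangle^2\Big)^{1/2}.
\]
The CUSUM statistics based on the true and on the estimated components are
\[
  \ccT^{(d)}=T_n\big((\lambda_j^{-1/2}v_j)_{j\le d}\big),\qquad
  \hat\ccT^{(d)}=T_n\big((|\hat\lambda_j|^{-1/2}\hat v_j)_{j\le d}\big),
\]
with $\hat\ccT^{(d)}=\infty$ if one of the $\hat\lambda_j$ vanishes. We use the
same two conditions on the spectrum and on the noise as \citet{torg}.

\begin{assumption}\label{ass:gap}
$\lambda_d>\lambda_{d+1}$.
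\end{assumption}

\begin{assumption}\label{ass:sums}
$\max_{1\le k<n}\|S_k(\varepsilon)\|=\mathcal O_P(1)$ as $n\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:gap} and~\ref{ass:sums} hold and that
$\|\hat\ccC-\ccC\|_\cL=o_P(1)$. Then, under $H_0$,
\begin{equation}\label{eq:equiv}
  \hat\ccT^{(d)}-\ccT^{(d)}=o_P(1).
\end{equation}
Consequently, if
\begin{equation}\label{eq:limit}
  \ccT^{(d)}\toD\sup_{0\le x\le1}\Big(\sum_{r=1}^d\ccB_r^2(x)\Big)^{1/2}
\end{equation}
with independent standard Brownian bridges $\ccB_r$, then $\hat\ccT^{(d)}$
converges in distribution to the same limit.
\end{theorem}

Theorem~4.3 of \citet{torg} is the second assertion under the stronger
hypothesis $\|\hat\ccC-\ccC\|_\cS=o_P(1)$. The convergence \eqref{eq:limit} is
a hypothesis there as well, and Remark~4.5 of that article discusses dependence
conditions under which the hypotheses are met.

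\begin{remark}
For a generic estimate, Assumption~\ref{ass:gap} cannot be dropped. Let $H_0$
hold with i.i.d.\ Gaussian noise and $\lambda_1=\lambda_2>\lambda_3$, and let
$\Pi$ be the orthogonal projection onto the span of $v_1,v_2$. Take the unit
vector $w$ in the direction of the longest $\Pi S_k(\eta)$ and set
$\hat\ccC=\ccC+n^{-1}w\otimes w$. All other hypotheses hold for $d=1$. However,
$\hat v_1=\pm w$ and $\hat\lambda_1=\lambda_1+1/n$, so
$\hat\ccT^{(1)}=(\lambda_1/\hat\lambda_1)^{1/2}\ccT^{(2)}$, and the limit
involves two bridges instead of one.
\end{remark}

\section{The change-aligned statistic}\label{sec:aligned}

Let $M_n=\max_{1\le k<n}\|S_k(\eta)\|$ and let $\hat k$ attain this maximum.
For a fixed $\gamma\in(0,1/2)$, \citet{torg} replaces the first component by
\[
  \hat v_1'=\frac{n^{-\gamma}\hat v_1+\hat s\hat u}
                 {\|n^{-\gamma}\hat v_1+\hat s\hat u\|},\qquad
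  \hat u=n^{-1/2}S_{\hat k}(\eta),\qquad
  \hat s=\operatorname{sign}\langle\hat v_1,\hat u\rangle,
\]
where we take $\operatorname{sign}0=1$. Substituting $\hat v_1'$ for $\hat v_1$
in $\hat\ccT^{(d)}$, and changing nothing else, gives the aligned statistic
$\hat\ccT^{(d)\prime}$. The next two statements contain Corollary~5.1 and
Theorem~5.2 of that article, including the extension to several change
directions.

\begin{corollary}\label{cor:aligned}
Theorem~\ref{thm:main} remains true with $\hat\ccT^{(d)\prime}$ in place of
$\hat\ccT^{(d)}$.
\end{corollary}

\begin{theorem}\label{thm:power}
Suppose that Assumption~\ref{ass:sums} holds and that $\hat\lambda_1=o_P(n)$.
Then, under $H_A$, $P(\hat\ccT^{(d)\prime}>t)\to1$ for every $t\in\mathbb R$.
\end{theorem}

\section*{Conclusion}

The null limit under repeated eigenvalues rests on two facts: principal frames
of nearby operators are close to the set $\ccF(\ccC)$, and the CUSUM functional
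is constant on this set. The argument is qualitative, as is the theorem. If a
rate in \eqref{eq:equiv} is wanted, perturbation bounds such as those of
\citet{reimherr} remain the appropriate tool.

\section{Proofs}\label{sec:proofs}

We first recall Weyl's inequality: for compact self-adjoint $A$ and $B$,
\begin{equation}\label{eq:weyl}
  |\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_\cL .
\end{equation}
Indeed, by symmetry we may suppose that $\lambda_j(A)>\lambda_j(B)\ge0$. The
eigenvectors of $B$ with eigenvalue above $\lambda_j(B)$ span at most $j-1$
dimensions, so some unit vector $x$ in the span of the first $j$ eigenvectors
of $A$ is orthogonal to all of them. Then
$\langle Ax,x\rangle\ge\lambda_j(A)$ and $\langle Bx,x\rangle\le\lambda_j(B)$,
and subtraction gives \eqref{eq:weyl}.

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
By \eqref{eq:weyl}, any $\delta\le\lambda_d$ ensures $\lambda_d(A)>0$. Hence,
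if the lemma fails for some $\tau$, there are operators $A_\nu\to\ccC$ with
principal frames $a_\nu=(\mu_{\nu j}^{-1/2}u_{\nu j})_{j\le d}$ at distance at
least $\tau$ from $\ccF(\ccC)$. Here
$\mu_{\nu j}=\lambda_j(A_\nu)\to\lambda_j>0$ by \eqref{eq:weyl}. As $\ccC$ is
compact, we may pass to a subsequence along which $\ccC u_{\nu j}$ converges
for each $j\le d$. Then
\[
  u_{\nu j}=\mu_{\nu j}^{-1}\big[\ccC u_{\nu j}+(A_\nu-\ccC)u_{\nu j}\big]
\]
converges in norm as well, say to $u_j$. The limits are orthonormal, and the
same identity gives $\ccC u_j=\lambda_ju_j$. Thus
$a_\nu\to(\lambda_j^{-1/2}u_j)_{j\le d}\in\ccF(\ccC)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=(\lambda_j^{-1/2}u_j)_{j\le d}\in\ccF(\ccC)$, and let $\lambda$ range
over the distinct values among $\lambda_1,\dots,\lambda_d$. By
Assumption~\ref{ass:gap}, every index $j$ with $\lambda_j=\lambda$ is at most
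$d$. The corresponding $u_j$ therefore form an orthonormal basis of the whole
eigenspace $\ker(\ccC-\lambda)$. With $\Pi_\lambda$ the orthogonal projection
onto this space, Parseval's identity gives
\[
  \sum_{j=1}^d\langle x,b_j\rangle^2
  =\sum_\lambda\lambda^{-1}\|\Pi_\lambda x\|^2,\qquad x\in H.
\]
The right-hand side does not involve $b$, so $T_n(b)=\ccT^{(d)}$ for all
$b\in\ccF(\ccC)$ and every sample. Moreover, by the triangle and
Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:lip}
  |T_n(a)-T_n(b)|\le M_n\|a-b\|,\qquad a,b\in H^d,
\end{equation}
where $M_n=\max_{1\le k<n}\|S_k(\eta)\|$.

Given $\tau>0$, take $\delta$ from Lemma~\ref{lem:frames}. On the event
$\|\hat\ccC-\ccC\|_\cL<\delta$, the tuple
$(\hat\lambda_j^{-1/2}\hat v_j)_{j\le d}$ lies in $\ccF(\hat\ccC)$ and thus
within $\tau$ of some $b\in\ccF(\ccC)$, whence
$|\hat\ccT^{(d)}-\ccT^{(d)}|\le\tau M_n$. For every $t>0$ it follows that
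\[
  P\big(|\hat\ccT^{(d)}-\ccT^{(d)}|>t\big)
  \le P\big(\|\hat\ccC-\ccC\|_\cL\ge\delta\big)+P(M_n>t/\tau).
\]
Under $H_0$ we have $S_k(\eta)=S_k(\varepsilon)$, so $M_n=\mathcal O_P(1)$.
Letting $n\to\infty$ and then $\tau\to0$ proves \eqref{eq:equiv}. Slutsky's
lemma yields the second assertion.
\end{proof}

This completes the proof of the main theorem. For the aligned statistic we
write
\[
  \hat v_1'=\frac{\hat v_1+z}{\|\hat v_1+z\|},\qquad
  z=n^{\gamma-1/2}\hat sS_{\hat k}(\eta),\qquad
  \|z\|=n^{\gamma-1/2}M_n.
\]
Since $\langle\hat v_1,z\rangle\ge0$, we have
$\max(1,\|z\|)\le\|\hat v_1+z\|\le1+\|z\|$.

\begin{proof}[Proof of Corollary~\ref{cor:aligned}]
Normalizing $\hat v_1+z$ moves it by $\|\hat v_1+z\|-1\le\|z\|$, so
$\|\hat v_1'-\hat v_1\|\le2\|z\|$. By \eqref{eq:weyl}, with probability tending
to one we have $\hat\lambda_j\ge\lambda_d/2$ for all $j\le d$. On this event
\eqref{eq:lip} gives
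\[
  |\hat\ccT^{(d)\prime}-\hat\ccT^{(d)}|
  \le2(2/\lambda_d)^{1/2}\,n^{\gamma-1/2}M_n^2,
\]
which is $o_P(1)$ under $H_0$ because $\gamma<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We have
$\langle z,\hat v_1'\rangle
 =\|\hat v_1+z\|-\langle\hat v_1,\hat v_1'\rangle\ge\|z\|-1$.
Keeping only $k=\hat k$ and $j=1$ in the statistic, we see that either
$\hat\ccT^{(d)\prime}=\infty$ or
\begin{equation}\label{eq:lower}
  \hat\ccT^{(d)\prime}
  \ge\big(n/|\hat\lambda_1|\big)^{1/2}\big(n^{-1/2}M_n-n^{-\gamma}\big).
\end{equation}
Let $g_l$ be non-constant and put
$G(x)=\int_0^xg_l(y)\,dy-x\int_0^1g_l(y)\,dy$. There is an $x\in(0,1)$ with
$G(x)\ne0$. Otherwise $g_l$ would be constant almost everywhere, and hence
everywhere, by continuity on each piece. Convergence of Riemann sums and
Assumption~\ref{ass:sums} now give
\[
  n^{-1/2}M_n
  \ge n^{-1/2}\big|\langle S_{\lfloor nx\rfloor}(\eta),\Delta_l\rangle\big|
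  =|G(x)|+o_P(1).
\]
So the second factor in \eqref{eq:lower} exceeds $|G(x)|/2$ with probability
tending to one, while the first tends to infinity in probability.
\end{proof}

\end{document}
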